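\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\kl}{\kappa_{low}}
\newcommand{\ku}{\kappa_{up}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fused Regression with Heavy-Tailed Errors on Bounded Designs:\\
A Barrier for Reweighted Huber Estimators\\ and Optimal Rates by Interval-Wise Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider linear regression with at most $s$ nonzero coefficients and at most $k$ jumps between adjacent coefficients. The design is fixed, with bounded entries and restricted eigenvalues bounded above and below. The errors are independent and centered, with bounded $(1+\delta)$-th moments. The known bound for fused lasso penalized Huber regression involves $s$ alone. We determine how much a small $k$ can help, and show that downweighting observations cannot deliver the whole gain.

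For large $s$, $p\ge 2s^2$ and $n\gtrsim s\log p$, there is such a design on which penalized fits have worst-case error at least of order $(\sqrt s/n)^{\delta/(1+\delta)}$, in the norm $\max\{\|\cdot\|_2,\|\cdot\|_1/\sqrt s\}$, already for three jumps. The penalty may be any function fixed in advance. The bound holds even if an oracle who sees the data and the truth picks the penalty level, any convex loss between the absolute and the squared loss, and any observation weights that keep half of the total weight. A constrained Huber estimator matches the bound up to a logarithm, apart from the parametric term, when $k\le\sqrt s$.

We then clip each observation differently for each interval of features. Given $s$, $k$, the eigenvalue bounds and a crude bound on the signal, this yields a polynomial-time estimator with error of order $(k\log p/n)^{\min\{\delta/(1+\delta),1/2\}}$. It needs $n\gtrsim(s+k^2)\log p$, or only $n\gtrsim s\log p$ if the variance is finite. For $k\le\sqrt p$ the rate is minimax on every design in the class.
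\end{abstract}

\section{Introduction}\label{sec1}

When features have a natural order, as genes do along a chromosome, adjacent regression coefficients are often equal. The fused lasso of Tibshirani et al.\ \cite{tib} exploits this by penalizing the coefficients and their differences. A vector with $s$ nonzero entries and $k$ jumps has only about $k$ free values, so one hopes for an error governed by $k$, which can be far smaller than $s$.

Such data also tend to have heavy tails. Suppose that the errors have only a $(1+\delta)$-th moment, and put $\gamma=\min\{\delta/(1+\delta),1/2\}$. Sun et al.\ \cite{sun} proved the bound $\sqrt s(\log p/n)^{\gamma}$ for lasso penalized adaptive Huber regression, on bounded fixed designs with a restricted eigenvalue condition and $n\gtrsim s^2\log p$. Xin et al.\ \cite{xin} added the fusion penalty and stated a bound of the same order, with effective dimension $s$ whatever the tails. They proposed nonconvex Huber losses, trimmed Huber losses and other penalties for further study. Their bound does not involve $k$, so it leaves open whether fusion helps.

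All these losses act by giving some observations less weight. The same principle underlies filtering, which attains optimal or nearly optimal rates in unstructured problems; see Diakonikolas et al.\ \cite{dkp} and Pensia et al.\ \cite{pjl}. Some limits of robust losses are known. Fan et al.\ \cite{fgz} showed that Huber regression over deep networks is slowed by a conflict between bias and the fitting of outliers, and the same conflict drives our construction. Chen et al.\ \cite{ckmy} ruled out convex losses in a contamination model. Compton \& Schramm \cite{cs} did so in a heteroskedastic model, for a loss chosen independently of the sample. In sparse mean estimation, Diakonikolas et al.\ \cite{dklp} had to clip coordinates before filtering. Zhou et al.\ \cite{zhou} stressed that the Huber score does not control heavy-tailed covariates. However, these works do not address the bounded, well-conditioned designs for which adaptive Huber regression was developed.

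On the constructive side, Prasad et al.\ \cite{prasad}, Liu et al.\ \cite{llc} and Zhou et al.\ \cite{zhou} made the gradient robust instead of the loss, in unstructured or sparse models. Xu \& Fan \cite{xufan} recovered signals with few jumps by proximal gradient steps with a geometrically decreasing penalty. Cherapanamjeri et al.\ \cite{ctbj} found the rate $(d/n)^{\delta/(1+\delta)}$ for estimating a $d$-dimensional mean without a variance.

This raises two questions. What is the best rate for sparse fused coefficients under heavy tails? Can some choice of loss, weights and penalty reach it? We answer both for bounded fixed designs with two-sided restricted eigenvalues. The errors are independent and, as in \cite{sun}, need not be identically distributed.

\begin{itemize}
\item[(i)] Reweighting meets a barrier at effective dimension $\sqrt s$ (Theorem~\ref{th:barrier}). On one design with $s$ large, $p\ge2s^2$ and $n\gtrsim s\log p$, its worst-case error in the norm $\max\{\|\cdot\|_2,\|\cdot\|_1/\sqrt s\}$ is at least of order $(\sqrt s/n)^{\delta/(1+\delta)}$. This holds simultaneously for all Huber-type losses, all weights that keep half of the total, and all penalty levels. The penalty may be an arbitrary fixed function, or a fused-type penalty chosen from the data. Theorem~\ref{th:l2} gives a version in the plain $\ell_2$-norm, for unit weights and $n\gtrsim p$.
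\item[(ii)] Interval-wise clipping attains $(k\log p/n)^\gamma$ in polynomial time when $n\gtrsim(s+k^2)\log p$ (Theorem~\ref{th:upper}). It uses $s$, $k$, the eigenvalue bounds and a bound on the signal, but neither $\delta$ nor the scale of the errors.
\item[(iii)] Both results are sharp. Under the same sample size condition, a constrained Huber estimator attains effective dimension $\max\{k,\sqrt s\}$ up to a logarithm (Theorem~\ref{th:huber}). No estimator beats $(k\log(p/k)/n)^\gamma$ on any bounded design with $p\ge4k$ (Theorem~\ref{th:minimax}).
\end{itemize}

For example, take finite variance, three jumps, $p=2s^2$ and $n\asymp s\log s$. Up to logarithms, reweighting is then limited to $n^{-1/4}$, while the new estimator attains $n^{-1/2}$.

Section~\ref{sec2} defines the two kinds of estimators. Section~\ref{sec3} gives the nonasymptotic theory. Section~\ref{sec4} explains the computation, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

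\begin{notation}
We write $\|u\|_0$ for the number of nonzero entries of $u$, and $\one_I$ for the indicator vector of $I\subseteq\{1,\dots,p\}$. The difference operator is $(Du)_j=u_{j+1}-u_j$. The Huber function $h_\tau$ has $h_\tau(0)=0$ and derivative $\psi_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$. We put
\[
\|u\|_{[s]}=\max\{\|u\|_2,\ \|u\|_1/\sqrt s\}.
\]
This norm is equivalent to $\|u\|_2$ on vectors with $O(s)$ nonzero entries, and on the usual $\ell_1$ cone around a support of size $s$.
\end{notation}

\section{Estimation Method}\label{sec2}

We observe
\[
y=X\beta^*+\varepsilon,
\]
where $X\in\R^{n\times p}$ is deterministic with rows $x_i^\top$. For integers $s\le p$ and $3\le k\le 2s$, the truth lies in
\[
\Theta(s,k)=\{\beta\in\R^p:\ \|\beta\|_0\le s,\ \|D\beta\|_0\le k\}.
\]
The choice $k=2s$ gives all $s$-sparse vectors. Let $S_n=X^\top X/n$ and $\mathcal L_\tau(\beta)=n^{-1}\sum_ih_\tau(y_i-x_i^\top\beta)$. The estimator of \cite{xin} minimizes
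\begin{equation}\label{eq:source}
\mathcal L_\tau(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1 .
\end{equation}

\subsection{Reweighted Fits}

We first place \eqref{eq:source} in a much larger family. A \emph{Huber-type loss} is an even convex function $\rho:\R\to\R$, not identically zero, such that $\rho(0)=0$ and $x\mapsto\rho(\sqrt x)$ is concave on $[0,\infty)$. The absolute, squared, Huber and pseudo-Huber losses are examples.

\begin{definition}[Reweighted Fit]\label{def:fit}
An \emph{admissible criterion} is a function
\[
Q(\beta)=\sum_{i=1}^n w_i\,\rho(y_i-x_i^\top\beta),\qquad w\in[0,1]^n,\quad \sum_{i=1}^nw_i\ge n/2,
\]
where $\rho$ is a Huber-type loss. Let $P:\R^p\to(-\infty,\infty]$. A vector $\hat\beta$ is a \emph{reweighted fit for $P$} if, for some admissible $Q$, no $\beta$ satisfies both $P(\beta)\le P(\hat\beta)$ and $Q(\beta)<Q(\hat\beta)$.
\end{definition}

Every minimizer of $Q+\lambda P$ with $\lambda\ge0$ and finite value is a reweighted fit. So is every minimizer of $Q$ on a sublevel set of $P$. The definition does not restrict how $\rho$, $w$ and $\lambda$ are selected. It therefore covers cross-validation, estimated scales, and trimming or filtering of up to half of the sample.

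It also covers a global minimizer of $\sum_i\varphi_i((y_i-x_i^\top\beta)^2)+P(\beta)$ with concave nondecreasing $\varphi_i$, provided the slopes $\varphi_i'$ at the solution are finite, not all zero, and average at least half of their maximum. To see this, bound each $\varphi_i$ above by its tangent. Under that proviso, redescending losses and observation-specific Huber parameters are included.

\begin{definition}[Fused-Type Penalty]
A penalty is of \emph{fused type} if it is a coordinatewise nondecreasing function of two vectors: the decreasing rearrangement of $(|\beta_j|)_j$ and that of $(|(D\beta)_j|)_j$.
\end{definition}

Examples are the fused lasso with any $\lambda_1,\lambda_2\ge0$, its SCAD, MCP and sorted-$\ell_1$ versions, and the constraint $\beta\in\Theta(s,k)$.

\subsection{Interval-Wise Clipping}

A sum of $s$ bounded features can be large on a few observations and zero on the rest. An outlying response must be clipped hard when the coefficient of such a sum is estimated. The same response must be kept almost intact when the coefficient of a single feature is estimated, since otherwise a bias appears. We therefore let the clipping level depend on the interval.

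The inputs are $s$ and $k$, eigenvalue bounds $0<\kl\le1\le\ku$, a confidence parameter $t\ge1$, a radius $R\ge\|\beta^*\|_2$ with $R>0$, and a number $K\ge1$ whose default value is $k$. Put
\[
\theta=\frac{\kl}{\ku},\qquad A=\frac{84}{\theta^2},\qquad
\eta=\frac{\kl}{4(6\sqrt{3A}+\sqrt{\ku})},\qquad
\chi(\beta)=\frac{\|\beta\|_0}{s}+\frac{\|D\beta\|_0}{k}.
\]
Note that $\chi(\beta^*)\le2$, and that $\chi(au+bv)\le\chi(u)+\chi(v)$ for all scalars $a,b$.

Let $\mathcal I$ be the set of intervals of length at most $s$ in $\{1,\dots,p\}$. For $I\in\mathcal I$ and a radius $r>0$, define
\begin{equation}\label{eq:levels}
\phi_I=\frac{\one_I}{\sqrt{|I|}},\qquad
\omega_I=\sqrt{\frac1k+\frac{|I|}{s}},\qquad
\tau=\frac{\eta nr}{Kt},\qquad T_I=\frac{\eta nr\omega_I}{t},
\end{equation}
and the clipped score
\begin{equation}\label{eq:score}
F_I(\beta,r)=\frac1n\sum_{i=1}^n\psi_{T_I}\Big(x_i^\top\phi_I\cdot\psi_\tau(y_i-x_i^\top\beta)\Big).
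\end{equation}
These scores are not additive over intervals. We reconcile them by finding $g\in\R^p$ with
\begin{equation}\label{eq:system}
|\ip{g}{\phi_I}-F_I(\beta,r)|\le3\eta r\omega_I\qquad\text{for all }I\in\mathcal I,
\end{equation}
and then compute
\begin{equation}\label{eq:prox}
\beta^+\in\arg\min_{v:\ \chi(v)\le40/\theta^2}\Big\{\|v-\beta-g/\ku\|_2^2+(\theta r/6)^2\chi(v)\Big\}.
\end{equation}

Start from $\beta^0=0$ and let $r_j=(1-\theta/2)^jR$. Step $j$ applies \eqref{eq:levels}--\eqref{eq:prox} with $(\beta,r)=(\beta^j,r_j)$. If \eqref{eq:system} is solvable and $\|\beta^+-\beta^j\|_2\le2r_j$, we set $\beta^{j+1}=\beta^+$. Otherwise we set $\beta^{j+1}=\beta^j$.

The truncation follows Catoni \cite{catoni}. Combining directional estimates through an intersection of slabs is an idea of Lugosi \& Mendelson \cite{lm}. Step \eqref{eq:prox} draws on \cite{xufan} and on the relaxed sparsity of Jain et al.\ \cite{jtk}. The acceptance rule is in the spirit of Lepski's method \cite{lepski}.

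\section{Statistical Theory}\label{sec3}

\begin{condition}[Bounded Moment Condition]\label{con:noise}
The errors $\varepsilon_i$ are independent, with $\E\varepsilon_i=0$ and $\E|\varepsilon_i|^{1+\delta}\le\nu^{1+\delta}$ for some $\delta,\nu>0$.
\end{condition}

\begin{condition}[Design Condition]\label{con:design}
All entries satisfy $|x_{ij}|\le1$, and
\[
\kl\|u\|_2^2\le\ip{u}{S_nu}\le\ku\|u\|_2^2\qquad\text{whenever }\chi(u)\le A .
\]
\end{condition}

The eigenvalue requirement concerns only vectors that are both sparse and fused. It follows from the restricted eigenvalue condition of \cite{sun,xin} at order $\lceil(A+1)s\rceil$.

\subsection{The Barrier for Reweighted Fits}

We begin with the hard instances. Let $L=s-1$ and $p\ge2s^2$. Let $B_{-1},B_0,\dots,B_{L+1}$ be consecutive intervals of length $L$, the first of which starts at coordinate $2$. Let $\Pi$ be the orthogonal projection onto the span of $\one_{\{1\}},\one_{B_1},\dots,\one_{B_L}$. We use two designs.

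\begin{itemize}
\item The \emph{mixed design} has $m=\lfloor7n/(8L)\rfloor$. For each $l=1,\dots,L$ it contains a group of $m$ rows equal to $\one_{\{1\}}+\one_{B_l}$.
\item The \emph{split design} has $m=\lfloor3n/(8L)\rfloor$. For each $l=1,\dots,L$ it contains a group of $m$ rows equal to $\one_{B_l}$. It also contains $mL$ rows equal to $\one_{\{1\}}$.
\end{itemize}

In both cases the remaining $n_0$ rows form the matrix $Z=\frac12W(\mathrm{Id}-\Pi)$, where $W$ has entries $\pm1$. The $N=mL$ rows with $x_{i1}=1$ are called \emph{active}. A group can be pictured as the few subjects who share an amplified segment of a chromosome.

\begin{lemma}[Hard Designs]\label{lem:design}
There is an absolute constant $C$ such that the following hold for $s\ge C$.
\begin{itemize}
\item[(a)] If $n\ge Cs\log p$, then for some $W$ the mixed design satisfies Condition~\ref{con:design} with $(\kl,\ku)=(1/50,1)$ and every $k$. Moreover, $\|Xu\|_2\le\sqrt n\,\|u\|_{[s]}$ for all $u$.
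\item[(b)] If $n\ge Cp$, then for some $W$ the split design has $|x_{ij}|\le1$, and all eigenvalues of $S_n$ lie in $[1/50,1]$.
\end{itemize}
\end{lemma}

Fix such a $W$. With $c=10^{-4}$, put
\begin{equation}\label{eq:par}
\pi=\frac{c\sqrt L}{N},\qquad M=\frac{\nu}{2}\,\pi^{-1/(1+\delta)},\qquad
b=\frac{\pi M}{2},\qquad h=\frac{\sqrt L\,b}{64},\qquad \bar r=cb .
\end{equation}
For $l\in\{1,\dots,L\}$ and $\sigma=\pm1$, \emph{model $(l,\sigma)$} has the coefficient vector
\[
\beta^{l,\sigma}=\sigma\Big(b\,\one_{\{1\}}-\frac hL\one_{B_l}\Big)\in\Theta(s,3)
\]
and the following independent errors.
\begin{itemize}
\item On an active row, $\varepsilon_i=\sigma(M-2b)$ with probability $\pi$, and $\varepsilon_i=-2\sigma b$ otherwise.
\item On the groups of the split design, $\varepsilon_i=\pm M$ with probability $1/(2N)$ each, and $\varepsilon_i=0$ otherwise.
\item On the rows of $Z$, $\varepsilon_i=0$.
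\end{itemize}

Let $O=\{i:|\varepsilon_i|\ge M/2\}$ be the set of outliers. Let $\mathcal E$ be the event that $1\le|O|\le3c\sqrt L$ and that one further requirement holds. For the mixed design, no group may contain three outliers. For the split design, the groups together must contain exactly one outlier, and its sign must be $\sigma$.

In the next two lemmas, $\|\cdot\|$ means $\|\cdot\|_{[s]}$ for the mixed design and $\|\cdot\|_2$ for the split design. We assume that $s$ exceeds a sufficiently large absolute constant. The first lemma is the heart of the argument: every criterion prefers a wrong model to the true one.

\begin{lemma}[Preference for a Wrong Model]\label{lem:prefer}
Model $(l,\sigma)$ satisfies Condition~\ref{con:noise}. The event $\mathcal E$ has probability at least $1-C/\sqrt s$ for the mixed design, with $C$ absolute, and at least $1/6$ for the split design. Suppose that $\mathcal E$ occurs. Let $Q$ be admissible, with all $w_i=1$ in the case of the split design. Then there is $l'\in\{1,\dots,L\}$ such that
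\[
Q(\beta')<Q(\beta)\qquad\text{whenever}\quad\|\beta-\beta^{l,\sigma}\|\le\bar r\quad\text{and}\quad\|\beta'-\beta^{l',-\sigma}\|\le3\bar r .
\]
\end{lemma}

\begin{lemma}[Moving a Block]\label{lem:move}
Let $\|\beta-\beta^{l,\sigma}\|\le\bar r$ and $l'\in\{1,\dots,L\}$. There is $\beta'$ with $\|\beta'-\beta^{l',-\sigma}\|\le3\bar r$ such that $P(\beta')\le P(\beta)$ for every fused-type penalty $P$.
\end{lemma}

These lemmas lead to our first main result.

\begin{theorem}[Barrier]\label{th:barrier}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\delta,\nu>0$, $s\ge C_0$, $p\ge2s^2$ and $n\ge C_0s\log p$. Let $X$ be the mixed design, which satisfies Condition~\ref{con:design}. For every $P_0:\R^p\to(-\infty,\infty]$ there are $\beta^*\in\Theta(s,3)$ and errors satisfying Condition~\ref{con:noise} such that, with probability at least $1-C_0/\sqrt s$,
\begin{equation}\label{eq:barrier}
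\|\hat\beta-\beta^*\|_{[s]}\ \ge\ c_0\,\nu\Big(\frac{\sqrt s}{n}\Big)^{\delta/(1+\delta)}
\end{equation}
holds simultaneously for every reweighted fit $\hat\beta$ for $P_0$ and every reweighted fit for any fused-type penalty.
\end{theorem}

The penalty $P_0$ may depend on $X$, $\delta$ and $\nu$, and need not be convex or computable. Because the bound is simultaneous, it survives any selection of the loss, the weights and the tuning parameters, even one that uses $\beta^*$. If a fit has $O(s)$ nonzero entries, or its error lies in an $\ell_1$ cone, then \eqref{eq:barrier} bounds its $\ell_2$ error up to a constant. For unit weights no such qualification is needed.

\begin{theorem}[Barrier in the $\ell_2$-Norm]\label{th:l2}
Let $\delta,\nu>0$, $s\ge C_0$, $p\ge2s^2$ and $n\ge C_0p$, and let $X$ be the split design. Consider only reweighted fits with all $w_i=1$. Then the conclusion of Theorem~\ref{th:barrier} holds with $\|\hat\beta-\beta^*\|_2$ on the left of \eqref{eq:barrier} and with probability at least $1/6$. In particular, it holds simultaneously for all minimizers of \eqref{eq:source}, over all $\tau>0$ and $\lambda_1,\lambda_2\ge0$.
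\end{theorem}

\subsection{Upper Bounds}

In this subsection $C_1$ is a sufficiently large constant that depends only on $\kl$ and $\ku$. Define
\begin{equation}\label{eq:rstar}
r_*=\frac{4e^2\ku\,\nu}{\eta}\Big\{\Big(\frac{kt}{n}\Big)^{1/2}+\Big(\frac{Kt}{n}\Big)^{\delta/(1+\delta)}\Big\}.
\end{equation}
The next lemma says that the reconciled score is close to the noiseless descent direction. It is uniform in $\beta$, so the sample does not have to be split.

\begin{lemma}[Accuracy of the Reconciled Score]\label{lem:score}
Assume Conditions~\ref{con:noise} and \ref{con:design}. Let $1\le K\le\max\{k,\sqrt s\}$, with $K\ge k$ if $\delta<1$. Let $t\ge1$ and $n\ge C_1(s+kK)t$, and fix $r\ge r_*$. With probability at least $1-3p^2e^{-t}r_*/r$, the following holds for all $\beta$ with $\|\beta-\beta^*\|_2\le r$ and $\chi(\beta-\beta^*)\le A$. The system \eqref{eq:system} is solvable, and every solution satisfies
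\begin{equation}\label{eq:accurate}
|\ip{g+S_n(\beta-\beta^*)}{v}|\le\frac{\kl}{4}\,r\|v\|_2\qquad\text{whenever }\chi(v)\le A .
\end{equation}
\end{lemma}

\begin{lemma}[Contraction]\label{lem:contract}
Assume Condition~\ref{con:design} and $\beta^*\in\Theta(s,k)$. Suppose that $\chi(\beta)\le40/\theta^2$, that $\|\beta-\beta^*\|_2\le r$, and that $g$ satisfies \eqref{eq:accurate}. Then the vector in \eqref{eq:prox} satisfies $\|\beta^+-\beta^*\|_2\le(1-\theta/2)r$.
\end{lemma}

Our second main result shows that interval-wise clipping removes the barrier.

\begin{theorem}[Interval-Wise Clipping]\label{th:upper}
Assume Conditions~\ref{con:noise} and \ref{con:design}. Let $\beta^*\in\Theta(s,k)$, $R\ge\|\beta^*\|_2$ and $t\ge1$. Suppose that either
\begin{itemize}
\item[(a)] $K=k$ and $n\ge C_1(s+k^2)t$; or
\item[(b)] $\delta\ge1$, $K=1$ and $n\ge3C_1st$.
\end{itemize}
Then, with probability at least $1-6\theta^{-1}p^2e^{-t}$, all iterates satisfy
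\[
\|\beta^j-\beta^*\|_{[s]}\le C_1\max\Big\{(1-\theta/2)^jR,\ \ \nu\Big(\frac{kt}{n}\Big)^{\gamma}\Big\}.
\]
\end{theorem}

The iteration uses neither $\nu$ nor $\delta$, and running it longer does no harm. Lemma~\ref{lem:score} also explains the threshold $\sqrt s$. Once $K\ge\sqrt s$, the outer clipping in \eqref{eq:score} is inactive and the scores are those of the ordinary Huber loss. This gives a converse to Theorem~\ref{th:barrier}.

\begin{theorem}[Constrained Huber Regression]\label{th:huber}
Assume Conditions~\ref{con:noise} and \ref{con:design}. Let $\beta^*\in\Theta(s,k)$, $t\ge1$ and $n\ge2C_1(s+k^2)t$. Take $K=\max\{k,\sqrt s\}$ and $\tau=\eta nr_*/(Kt)$. With probability at least $1-3p^2e^{-t}$, every minimizer $\hat\beta$ of $\mathcal L_\tau$ over $\Theta(s,k)$ satisfies
\[
\|\hat\beta-\beta^*\|_{[s]}\le C_1\nu\Big\{\Big(\frac{kt}{n}\Big)^{1/2}+\Big(\frac{\max\{k,\sqrt s\}\,t}{n}\Big)^{\delta/(1+\delta)}\Big\}.
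\]
\end{theorem}

\subsection{Optimality}

\begin{theorem}[Minimax Lower Bound]\label{th:minimax}
Let $X$ be any design with $|x_{ij}|\le1$. Let $\delta,\nu>0$, $p\ge4k$ and $n\ge k\log(p/k)$. For every estimator $\hat\beta$ there are $\beta^*\in\Theta(s,k)$ and errors satisfying Condition~\ref{con:noise} such that
\[
\Prob\Big\{\|\hat\beta-\beta^*\|_2\ge c_\delta\,\nu\Big(\frac{k\log(p/k)}{n}\Big)^{\gamma}\Big\}\ge\frac13,
\]
where $c_\delta>0$ depends only on $\delta$.
\end{theorem}

To compare the results, take $t\asymp\log p$, $s$ large, $p\ge2s^2$ and $n\gtrsim(s+k^2)\log p$. Consider the worst case over designs satisfying Condition~\ref{con:design} with $(\kl,\ku)=(1/50,1)$. The best rates over $\Theta(s,k)$ in the norm $\|\cdot\|_{[s]}$ are then as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Estimators & Best rate, divided by $\nu$ & Exact up to\\
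\hline
Reweighted fits & $(k/n)^{1/2}+(\max\{k,\sqrt s\}/n)^{\delta/(1+\delta)}$ & a factor $O(\log p)$\\
All estimators & $(k\log p/n)^{\gamma}$ & constants\\
\hline
\end{tabular}
\end{center}

For $k=3$, $p=2s^2$ and $n\asymp s\log s$, the two rates differ by a power of $n$ for every finite $\delta$. Hence no finite number of moments removes the barrier.

For $k=2s$ and $\delta<1$, Theorem~\ref{th:upper} gives $(st/n)^\gamma$, which is of smaller order than the bound $\sqrt s(t/n)^\gamma$ of \cite{sun,xin}. This does not contradict \cite[Theorem 4]{sun}. That lower bound carries a design-dependent factor $\alpha$, and its hypotheses force $\alpha\sqrt s\le\sqrt{\ku}$.

\section{Numerical Algorithm}\label{sec4}

Both subproblems of the iteration can be solved exactly.

\subsection{The Reconciliation Subproblem}

Let $U_j=g_1+\dots+g_j$ and $U_0=0$. For $I=\{i+1,\dots,j\}$, the constraint in \eqref{eq:system} is an upper and a lower bound on $U_j-U_i$. Thus \eqref{eq:system} is a system of at most $2ps$ difference constraints on $p+1$ variables. The Bellman--Ford algorithm finds a solution, or shows that none exists, in $O(p^2s)$ operations \cite[Section 24.4]{clrs}. Computing all the scores takes $O(nps)$ operations.

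\subsection{The Segmentation Subproblem}

Let $z=\beta+g/\ku$. A vector with at most $s'$ nonzero entries and at most $k'$ jumps corresponds to a partition into at most $k'+1$ intervals. Each interval is declared zero or free, and the free intervals have total length at most $s'$. On a free interval, the best constant is the mean of $z$.

Dynamic programming over the right endpoint, the number of intervals and the free length therefore gives the best approximation of $z$ for all pairs $(s',k')$, in $O(p^4)$ operations at most. To solve \eqref{eq:prox}, we add $(\theta r/6)^2(s'/s+k'/k)$ and minimize over the pairs with $s'/s+k'/k\le40/\theta^2$.

\begin{algorithm}[H]
\caption{Interval-wise clipped fused regression}
\begin{algorithmic}[1]
\Require $X,y,s,k,\kl,\ku,t,K,R$ and a number of steps $J$. Set $\beta^0=0$.
\For{$j=0,\dots,J-1$}
\State set $r_j=(1-\theta/2)^jR$ and $\beta^{j+1}=\beta^j$;
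\State compute the scores $F_I(\beta^j,r_j)$ by \eqref{eq:score};
\If{\eqref{eq:system} has a solution $g$}
\State compute $\beta^+$ by \eqref{eq:prox};
\State set $\beta^{j+1}=\beta^+$ if $\|\beta^+-\beta^j\|_2\le2r_j$;
\EndIf
\EndFor
\State \Return $\beta^J$.
\end{algorithmic}
\end{algorithm}

Each step takes polynomially many operations. By Theorem~\ref{th:upper}, any $J\ge(2/\theta)\log(R/r_*)$ reaches the statistical accuracy, so a very crude $R$ suffices.

\section{Conclusion}\label{sec5}

On bounded designs with restricted eigenvalues, and under the stated sample size conditions, fusion lowers the effective dimension from $s$ to $k$ even with heavy-tailed errors. Reweighted fits lower it only to $\max\{k,\sqrt s\}$ in the worst case. Closing the gap requires a method outside that family, and clipping each observation separately for each interval is one such method.

The results have some limitations. Firstly, the barrier is a worst-case statement. It uses skewed errors that are not identically distributed, and it does not say that Huber regression fails on, for example, Gaussian designs. Secondly, it does not cover penalties that use the data to favor particular locations, or weights that discard most of the sample. For dense fits with unequal weights, it is proved in $\|\cdot\|_{[s]}$ and not in $\|\cdot\|_2$. Thirdly, we do not know whether the term $k^2$ in the sample size is needed when $\delta<1$, and we have not treated adaptation to an unknown $k$. Finally, the constants are far from optimized, and we report no numerical experiments.

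\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:design}}
\begin{proof}
The projection $\Pi$ keeps the first coordinate, averages over each of $B_1,\dots,B_L$, and sets the other coordinates to zero. Hence the entries of $Z$ are bounded by $1$, and $\|(\mathrm{Id}-\Pi)u\|_1\le2\|u\|_1$.

Let $W$ have independent random signs. The matrix deviation inequality \cite[Theorem 9.1.1]{versh} states that, for every bounded $V\subset\R^p$,
\[
\E\sup_{v\in V}\big|\|Wv\|_2-\sqrt{n_0}\,\|v\|_2\big|\le C'\,\E\sup_{v\in V}|\ip Gv|,
\]
where $G$ is standard Gaussian and $C'$ is absolute.

For (a), let $\mathcal U=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt{As}\}$ with $A=84\cdot50^2$. For (b), let $\mathcal U$ be the Euclidean unit ball. Take $V=(\mathrm{Id}-\Pi)\mathcal U$. The Gaussian expectation is at most $2\sqrt{2As\log(2p)}$ in (a), and at most $\sqrt p$ in (b). If $C$ is large, some $W$ therefore makes the supremum at most $\sqrt n/200$. For this $W$,
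\begin{equation}\label{eq:Z}
\Big|\|Zu\|_2^2-\frac{n_0}{4}\|(\mathrm{Id}-\Pi)u\|_2^2\Big|\le\frac{n}{200}\qquad\text{for all }u\in\mathcal U .
\end{equation}

For the mixed design, $3n/4\le N\le7n/8$, $n/8\le n_0\le n/4$, and
\[
\|Xu\|_2^2=N\|\Pi u\|_2^2+2mu_1\sum_{l=1}^L\ip{u}{\one_{B_l}}+\|Zu\|_2^2 .
\]
On $\mathcal U$ the middle term is at most $2n\sqrt{As}/L\le n/200$ in absolute value, provided $s$ is large. With \eqref{eq:Z}, this gives
\[
\frac{\|u\|_2^2}{32}-\frac1{100}\le\frac{\|Xu\|_2^2}{n}\le\frac78+\frac1{100}\qquad\text{for all }u\in\mathcal U .
\]
The set $\mathcal U$ contains every unit vector with $\chi(u)\le A$, and every $u$ with $\|u\|_{[s]}\le1$. This proves (a).

For the split design, $n/4\le N\le3n/8$, $n/4\le n_0\le n/2$, and $\|Xu\|_2^2=N\|\Pi u\|_2^2+\|Zu\|_2^2$. So \eqref{eq:Z} gives (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:prefer}}
\begin{proof}
Since $\rho$ is even, we may take $\sigma=1$. We assume that $c\sqrt L\ge1$, so that $\pi\ge1/N$.

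The errors on the active rows are centered because $2b=\pi M$. Their $L_{1+\delta}$-norm is at most $2M\pi^{1/(1+\delta)}=\nu$. The errors on the groups of the split design are symmetric, with norm $MN^{-1/(1+\delta)}\le\nu$. So Condition~\ref{con:noise} holds.

The number of active outliers is binomial with mean $c\sqrt L$. By Chebyshev's inequality it lies in $[1,2c\sqrt L]$ with probability at least $1-1/(c\sqrt L)$. In the mixed design, some group contains three outliers with probability at most $L(m\pi)^3\le L^{-1/2}$. In the split design, the groups contain exactly one outlier, which is positive, with probability $\frac12(1-1/N)^{N-1}\ge1/(2e)>1/6$. This gives the bounds on $\Prob(\mathcal E)$.

Now suppose that $\mathcal E$ occurs. In the mixed design, let $i^*$ be an outlier of largest weight. In the split design, let $i^*$ be the outlier that lies in a group. In both cases $w_{i^*}=\max_{i\in O}w_i$. Let $l'$ be the group of $i^*$.

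Write $\beta=\beta^{l,1}+u$ and $\beta'=\beta^{l',-1}+u'$, with $\|u\|\le\bar r$ and $\|u'\|\le3\bar r$. Let $\xi=y-X\beta$ and $\xi'=y-X\beta'$, and put
\[
H_i=h\big(1\{i\text{ is in group }l\}+1\{i\text{ is in group }l'\}\big).
\]
Since $Z$ annihilates the coefficient vectors of all the models,
\begin{equation}\label{eq:res}
\xi_i=\varepsilon_i-x_i^\top u,\qquad \xi_i'=\varepsilon_i+2b\,x_{i1}-H_i-x_i^\top u' .
\end{equation}
We compare the two parts of $Q$ separately.

\emph{(i) Rows outside $O$.} On these rows $\varepsilon_i+2bx_{i1}=0$. By Lemma~\ref{lem:design} and $m\le n/L$,
\[
\Big(\sum_{i\notin O}\xi_i'^2\Big)^{1/2}\le2h\sqrt m+3\sqrt n\,\bar r\le\sqrt n\,\frac{b}{16}.
\]
The concavity of $\rho(\sqrt{\cdot})$, followed by the convexity of $\rho$, gives
\[
\sum_{i\notin O}w_i\rho(\xi_i')\le n\rho(b/16)\le\frac{n\rho(b)}{16}.
\]

The active rows carry total weight at least $n/4$. In the mixed design this is because $n_0\le n/4$, and in the split design because $N\ge n/4$. At most $n/16$ rows are outliers, and at most $n\bar r^2/b^2\le n/16$ rows have $|x_i^\top u|>b$. Every other active row has $|\xi_i|\ge b$. Hence
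\[
\sum_{i\notin O}w_i\rho(\xi_i)\ge\frac{n\rho(b)}{8}.
\]
Finally $\rho(b)>0$, because $\rho(\sqrt\cdot)$ is concave, nonnegative and not identically zero. So this part of $Q$ is strictly smaller at $\beta'$.

\emph{(ii) Rows in $O$.} These rows have Euclidean norm at most $\sqrt s$, and $M=2b/\pi\ge2b\sqrt L/c$. By \eqref{eq:res}, both $\xi_i$ and $\xi_i'$ therefore lie in $[M/2,2M]$. On $(0,\infty)$ the derivative $\rho'$ is nondecreasing and $\rho'(x)/x$ is nonincreasing. Thus $\rho'$ takes values in $[\rho_0,4\rho_0]$ on that interval, where $\rho_0=\rho'(M/2)$.

We have $\xi_i'-\xi_i=\Delta_i-H_i$, where $\Delta_i=2bx_{i1}+x_i^\top(u-u')$. Also $H_i\ge0$ for all $i$, and $H_{i^*}\ge h$. It follows that
\begin{equation}\label{eq:out}
\sum_{i\in O}w_i\{\rho(\xi_i')-\rho(\xi_i)\}\le w_{i^*}\rho_0\Big(4\sum_{i\in O}|\Delta_i|-h\Big).
\end{equation}

The first coordinate contributes at most $2b+4\bar r\le3b$ to each $|\Delta_i|$. In the mixed design each group has at most two outliers, so the blocks contribute at most $2\|u-u'\|_1\le8\sqrt s\,\bar r$ in total. In the split design only $i^*$ meets a block, and the contribution is at most $\sqrt s\,\|u-u'\|_2\le4\sqrt s\,\bar r$. Since $\sqrt s\le2\sqrt L$,
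\[
4\sum_{i\in O}|\Delta_i|\le4(9c+16c)\sqrt L\,b=\frac{\sqrt L\,b}{100}<h .
\]
So \eqref{eq:out} is at most zero. Together with (i), this proves $Q(\beta')<Q(\beta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:move}}
\begin{proof}
The vector $\beta^{l,\sigma}$ vanishes on $B_{-1}$, $B_{l-1}$ and $B_{l+1}$. These three intervals therefore contain indices $j_0<j_1<j_2$, respectively, at which $|\beta_j|\le\bar r/\sqrt L$.

Let $\tilde\beta$ be $\beta$ soft-thresholded at level $\bar r/\sqrt L$. It vanishes at $j_0,j_1,j_2$. Soft-thresholding increases no absolute entry and no absolute difference. Off the support of $\beta^{l,\sigma}$ it does not increase the error of any coordinate. On that support, which has $s$ elements, it changes each coordinate by at most $\bar r/\sqrt L$. Hence, in either norm,
\[
\|\tilde\beta-\beta^{l,\sigma}\|\le\bar r+\bar r\sqrt{s/L}\le3\bar r .
\]

Set $\tilde\beta$ to zero outside $[1,j_0]\cup[j_1,j_2]$. Translate the stretch $[j_1,j_2]$ by $(l'-l)L$. Its endpoints land in $B_{l'-1}$ and $B_{l'+1}$, so it stays within $(j_0,p]$. Finally, change the sign of the whole vector, and call the result $\beta'$.

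All cuts were made at zeros. So the nonzero absolute entries and differences of $\beta'$ form sub-multisets of those of $\tilde\beta$, and $P(\beta')\le P(\beta)$ for every fused-type $P$. The same linear operations send $\beta^{l,\sigma}$ to $\beta^{l',-\sigma}$ and increase neither norm. Thus $\|\beta'-\beta^{l',-\sigma}\|\le3\bar r$.
\end{proof}

\subsection{Proof of Theorems \ref{th:barrier} and \ref{th:l2}}
\begin{proof}
We use the mixed design for Theorem~\ref{th:barrier}, and the split design with unit weights for Theorem~\ref{th:l2}. Since $\pi\ge c\sqrt s/(2n)$,
\[
\bar r=\frac{c\nu}{4}\,\pi^{\delta/(1+\delta)}\ge\frac{c^2}{8}\,\nu\Big(\frac{\sqrt s}{n}\Big)^{\delta/(1+\delta)}.
\]
It is therefore enough to find a model in which, on $\mathcal E$, none of the fits in question lies within $\bar r$ of the truth.

Consider $P_0$ first, and suppose that there is no such model. Then each of the $2L$ models has an outcome in $\mathcal E$, an admissible criterion $Q^{l,\sigma}$ for that outcome, and an associated fit $\hat\beta^{l,\sigma}$ with $\|\hat\beta^{l,\sigma}-\beta^{l,\sigma}\|\le\bar r$. Choose $(l,\sigma)$ to maximize $P_0(\hat\beta^{l,\sigma})$. Lemma~\ref{lem:prefer} gives $l'$ with
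\[
Q^{l,\sigma}(\hat\beta^{l',-\sigma})<Q^{l,\sigma}(\hat\beta^{l,\sigma}).
\]
By the choice of $(l,\sigma)$, also $P_0(\hat\beta^{l',-\sigma})\le P_0(\hat\beta^{l,\sigma})$. This contradicts Definition~\ref{def:fit}, so the required model exists.

Work in that model, on $\mathcal E$. Suppose that a fit $\hat\beta$ for a fused-type penalty $P$, with criterion $Q$, lies within $\bar r$ of the truth. Take $l'$ from Lemma~\ref{lem:prefer}, and then $\beta'$ from Lemma~\ref{lem:move}. We get $Q(\beta')<Q(\hat\beta)$ and $P(\beta')\le P(\hat\beta)$, which is again a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:score}}
\begin{proof}
We use the following consequence of Bennett's inequality \cite[Theorem 2.9]{blm}. If $Y_i$ are independent, $|Y_i|\le B$ and $\sum_i\E Y_i^2\le aB^2t$, then
\begin{equation}\label{eq:bennett}
\Prob\Big\{\sum_i(Y_i-\E Y_i)\ge Bt\Big\}\le(ea)^t .
\end{equation}

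Put $\zeta=r_*/(4e^2\ku r)$, so that $4\ku\zeta\le1$. By \eqref{eq:levels} and \eqref{eq:rstar},
\[
\nu/\tau\le\zeta(Kt/n)^{1/(1+\delta)},\qquad \nu^2\le\zeta^2\eta^2r^2n/(kt).
\]
Let $\mu_i=\E\psi_\tau(\varepsilon_i)$. For all $i$ and all $I\in\mathcal I$,
\begin{equation}\label{eq:three}
\Prob(|\varepsilon_i|>\tau/2)\le\frac{2\zeta Kt}{n},\qquad
|\mu_i|\le\eta r,\qquad
\E\psi_\tau(\varepsilon_i)^2\le\frac{\zeta\eta^2r^2n}{kt}\le\frac{\zeta T_I^2t}{n}.
\end{equation}
The first bound is Markov's inequality. The second follows from $\E\varepsilon_i=0$, which gives $|\mu_i|\le\tau(\nu/\tau)^{1+\delta}$. For the third, use $\E\psi_\tau(\varepsilon_i)^2\le\nu^2$ if $\delta\ge1$. If $\delta<1$, use $\E\psi_\tau(\varepsilon_i)^2\le\tau^2(\nu/\tau)^{1+\delta}$ and $K\ge k$.

Fix $I\in\mathcal I$ and let $a=X\phi_I$. Then $\|a\|_2^2\le\ku n$ and $a_i^2\le|I|\le s\omega_I^2$. Define
\[
f_i(x)=\psi_{T_I}(a_i\psi_\tau(x))=a_i\psi_{\tau_i}(x),\qquad \tau_i=\min\{\tau,T_I/|a_i|\},
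\]
with $\tau_i=\tau$ if $a_i=0$.

\emph{(i) The score at the truth.} By \eqref{eq:three}, $\sum_i\E(a_i\psi_\tau(\varepsilon_i))^2\le\ku\zeta T_I^2t$. Since $|\psi_T(x)-x|\le x^2/T$, it follows that $\sum_i|\E f_i(\varepsilon_i)-a_i\mu_i|\le T_It$. Apply \eqref{eq:bennett} to $\pm f_i(\varepsilon_i)$ with $B=T_I$. Except with probability $2(e\ku\zeta)^t$,
\begin{equation}\label{eq:e1}
\Big|\sum_if_i(\varepsilon_i)-\ip a\mu\Big|\le2T_It=2n\eta r\omega_I .
\end{equation}

\emph{(ii) Rows near their clipping level.} Let $O_I=\{i:|\varepsilon_i|>\tau_i/2\}$ and $B=K+|I|$. If $i\in O_I$, then $|\varepsilon_i|>\tau/2$ or $|a_i\psi_\tau(\varepsilon_i)|>T_I/2$. So \eqref{eq:three} gives $\Prob(i\in O_I)\le4\zeta Bt/n$.

The variables $Y_i=a_i^21\{i\in O_I\}$ lie in $[0,B]$. They satisfy $\sum_i\E Y_i\le4\ku\zeta Bt\le Bt$, and hence $\sum_i\E Y_i^2\le4\ku\zeta B^2t$. By \eqref{eq:bennett}, except with probability $(4e\ku\zeta)^t$,
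\begin{equation}\label{eq:e2}
\sum_{i\in O_I}a_i^2\le2Bt\le2(s+kK)\,t\,\omega_I^2 .
\end{equation}

There are at most $p^2$ intervals, and $(4e\ku\zeta)^t\le e^{-t}r_*/r$. Thus \eqref{eq:e1} and \eqref{eq:e2} hold for all $I$ with the stated probability. The rest of the proof is deterministic.

\emph{(iii) The score away from the truth.} Let $d=X(\beta^*-\beta)$. Then $\|d\|_2\le\sqrt{\ku n}\,r$ and $\|d\|_\infty\le\|\beta-\beta^*\|_1\le\sqrt{As}\,r$. Moreover,
\[
\tau_i\ge\frac{\eta nr}{t\max\{K,\sqrt s\}},\qquad \sqrt s\,\max\{K,\sqrt s\}\le s+kK,
\]
where the second inequality uses $K\le\max\{k,\sqrt s\}$. For $C_1\ge2\sqrt A/\eta$, we get $|d_i|\le\tau_i/2$.

Hence $f_i(\varepsilon_i+d_i)-f_i(\varepsilon_i)-a_id_i$ vanishes for $i\notin O_I$. For $i\in O_I$ it is at most $|a_id_i|$ in absolute value. By the Cauchy--Schwarz inequality and \eqref{eq:e2}, the sum of these absolute values is at most $n\eta r\omega_I$, provided $C_1\ge2\ku/\eta^2$. Combining this with \eqref{eq:e1}, we obtain
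\[
|F_I(\beta,r)-\ip{g^\circ}{\phi_I}|\le3\eta r\omega_I,\qquad\text{where } g^\circ=X^\top(d+\mu)/n .
\]
So $g^\circ$ solves \eqref{eq:system}, and every solution $g$ satisfies $|\ip{g-g^\circ}{\phi_I}|\le6\eta r\omega_I$ for all $I\in\mathcal I$.

\emph{(iv) From intervals to fused vectors.} Let $\chi(v)\le A$. Cut the nonzero constant pieces of $v$ into intervals of length at most $s$. This writes $v=\sum_{I\in\mathcal J}v_I\phi_I$ with disjoint intervals of total length $\|v\|_0$, where $|\mathcal J|\le\|Dv\|_0+1+\|v\|_0/s$. Therefore $\sum_{\mathcal J}v_I^2=\|v\|_2^2$ and $\sum_{\mathcal J}\omega_I^2\le2\chi(v)+1\le3A$, which gives
\[
|\ip{g-g^\circ}{v}|\le6\sqrt{3A}\,\eta r\|v\|_2 .
\]
In addition, $g^\circ+S_n(\beta-\beta^*)=X^\top\mu/n$, and $|\ip{\mu}{Xv}|/n\le\sqrt{\ku}\,\eta r\|v\|_2$ by \eqref{eq:three}. The definition of $\eta$ now yields \eqref{eq:accurate}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}
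\begin{proof}
Let $u=\beta-\beta^*$, $u^+=\beta^+-\beta^*$ and $z=u+g/\ku$. We may assume $u^+\ne0$.

Every vector in the span of $u$ and $u^+$ has $\chi\le2(40/\theta^2+2)\le A$. On this span, the quadratic form of $\mathrm{Id}-S_n/\ku$ therefore lies between $0$ and $(1-\theta)\|\cdot\|_2^2$. Since $z=(\mathrm{Id}-S_n/\ku)u+(g+S_nu)/\ku$, the Cauchy--Schwarz inequality and \eqref{eq:accurate} give
\begin{equation}\label{eq:zu}
\ip{z}{u^+}\le(1-3\theta/4)\,r\|u^+\|_2 .
\end{equation}

Comparing $\beta^+$ with the feasible point $\beta^*$ in \eqref{eq:prox}, we get
\[
(\theta r/6)^2\{\chi(\beta^+)-2\}\le2\ip z{u^+}-\|u^+\|_2^2\le r^2 .
\]
Thus $\chi(\beta^+)\le2+36/\theta^2$. Every point on the line through $\beta^*$ and $\beta^+$ has $\chi\le\chi(\beta^+)+2\le40/\theta^2$, and is therefore feasible.

Now compare $\beta^+$ with the point of that line nearest to $\beta^*+z$. By Pythagoras' theorem,
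\[
\Big(\|u^+\|_2-\frac{\ip z{u^+}}{\|u^+\|_2}\Big)^2\le2(\theta r/6)^2\le(\theta r/4)^2 .
\]
Together with \eqref{eq:zu}, this gives $\|u^+\|_2\le(1-\theta/2)r$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
Lemma~\ref{lem:score} applies in both cases; in case (b) we use $k\le2s$. Let $j_*$ be the first index with $r_{j_*}<r_*$. The radii are deterministic, so the lemma holds at all $r_j$ with $j<j_*$, except with probability at most
\[
3p^2e^{-t}\sum_{j<j_*}\frac{r_*}{r_j}\le6\theta^{-1}p^2e^{-t}.
\]

Work on this event. We claim that $\|\beta^j-\beta^*\|_2\le r_j$ for all $j\le j_*$. This is true for $j=0$. Suppose that it is true for some $j<j_*$. Every iterate has $\chi\le40/\theta^2$, so Lemmas~\ref{lem:score} and \ref{lem:contract} apply. They show that \eqref{eq:system} is solvable and that $\|\beta^+-\beta^*\|_2\le r_{j+1}$. Then $\|\beta^+-\beta^j\|_2\le2r_j$, the step is accepted, and the claim follows.

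For $j>j_*$, the acceptance rule alone gives
\[
\|\beta^j-\beta^*\|_2\le r_{j_*}+2\sum_{i\ge j_*}r_i\le5r_*/\theta .
\]
Since $kt\le n$, in both cases $r_*$ is at most a constant times $\nu(kt/n)^\gamma$. Finally, $\beta^j-\beta^*$ has at most $As$ nonzero entries, so $\|\beta^j-\beta^*\|_{[s]}\le\sqrt A\,\|\beta^j-\beta^*\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:huber}}
\begin{proof}
We have $s+kK\le2(s+k^2)$, so Lemma~\ref{lem:score} applies with $r=r_*$. Since $K\ge\sqrt s$, we have $|x_i^\top\phi_I|\,\tau\le\sqrt s\,\omega_I\tau\le T_I$. The outer clipping in \eqref{eq:score} is thus inactive, and $g=-\nabla\mathcal L_\tau(\beta)$ solves \eqref{eq:system} for every $\beta$.

Suppose that $\|\hat\beta-\beta^*\|_2\ge r_*$ on the event of the lemma. Rescale $\hat\beta-\beta^*$ to a vector $v$ of length $r_*$; then $\chi(v)\le4$. By \eqref{eq:accurate} and Condition~\ref{con:design},
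\[
\mathcal L_\tau(\beta^*+v)-\mathcal L_\tau(\beta^*)
=\int_0^1\ip{\nabla\mathcal L_\tau(\beta^*+\lambda v)}{v}\,d\lambda
\ge\kl r_*^2\int_0^1\Big(\lambda-\frac14\Big)d\lambda>0 .
\]
This contradicts the convexity of $\mathcal L_\tau$, because $\beta^*+v$ lies between $\beta^*$ and $\hat\beta$ and $\mathcal L_\tau(\hat\beta)\le\mathcal L_\tau(\beta^*)$. So $\|\hat\beta-\beta^*\|_2<r_*$. The difference has at most $2s$ nonzero entries, and hence $\|\hat\beta-\beta^*\|_{[s]}\le\sqrt2\,r_*$.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax}}
\begin{proof}
By scaling, take $\nu=3$. Let $q=1/\gamma$ and $d=\lfloor k/2\rfloor$, so that $k/3\le d\le s$.

Take $d$ disjoint sets of $\lfloor p/d\rfloor$ coordinates. In each set, independently and uniformly, pick a coordinate and a sign. Each pick has $\Lambda=2\lfloor p/d\rfloor\ge\max\{16,p/k\}$ possible values. Let $v$ have the entries $\pm d^{-1/2}$ at the picks and zeros elsewhere. Put $\beta^*=rv\in\Theta(s,k)$, where $r^q\le1/4$.

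Given the positions, $x_i^\top v$ is a sum of independent signs with variance at most $1$. By Khintchine's inequality, each of its moments is bounded by a constant that depends only on the order. We now construct errors for which the mutual information satisfies
\begin{equation}\label{eq:info}
I(v;y)\le C_\delta\,nr^q .
\end{equation}

If $\delta\ge1$, then $q=2$ and we take Gaussian errors with $L_{1+\delta}$-norm $3$. Comparing with the law under $\beta^*=0$ gives $I(v;y)\le C_\delta r^2\,\E\|Xv\|_2^2\le C_\delta nr^2$.

If $\delta<1$, then $q=(1+\delta)/\delta$. Independently for each $i$, round $x_i^\top v$ to an adjacent integer $J_i$ without bias. Put $\pi_i=\min\{1,|rJ_i|^q\}$. Let $V_i=J_i$ with probability $\pi_i$, and $V_i=0$ otherwise. Define
\[
y_i=\frac{rV_i}{\min\{1,|rV_i|^q\}}\ \text{ if }V_i\ne0,\qquad y_i=0\ \text{ if }V_i=0 .
\]
Then $\E(y_i\mid J_i)=rJ_i$, so $\E(y_i\mid v)=x_i^\top\beta^*$.

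If $J_i=0$ or $|rJ_i|\ge1$, then $y_i=rJ_i$. Otherwise $\E(|y_i|^{1+\delta}\mid J_i)=|rJ_i|^{1+\delta-q\delta}=1$ and $|rJ_i|<1$. Also $|rJ_i-x_i^\top\beta^*|\le1$. For every value of $v$, the errors are therefore independent and centered, with $L_{1+\delta}$-norm at most $3$.

Let $\Gamma$ be the law on the integers with $\Gamma(j)=r^q2^{-|j|}$ for $j\ne0$ and $\Gamma(0)=1-2r^q$. The Kullback--Leibler divergence of the law of $V_i$ given $J_i$ from $\Gamma$ is at most
\[
r^q|J_i|^q\log\big(|J_i|^q2^{|J_i|}\big)+\log\frac1{1-2r^q}\le r^q\{(q+1)|J_i|^{q+1}+4\},
\]
where the first term is zero if $J_i=0$. The vector $y$ is a function of $(V_i)$, and the $V_i$ are independent given $(J_i)$. So the data processing inequality bounds $I(v;y)$ by the sum of the expected divergences. Since $|J_i|\le|x_i^\top v|+1$, this proves \eqref{eq:info}.

Choose $r^q=c_\delta'\,k\log(p/k)/n$ with $c_\delta'\le1/4$ so small that $I(v;y)\le(d/4)\log\Lambda$. Decode each pick by the nearest candidate to $\hat\beta$ on its set of coordinates. The picks are independent, so their mutual informations with $y$ sum to at most $I(v;y)$. By Fano's inequality, the expected fraction of wrongly decoded picks is at least $1-1/4-\log2/\log\Lambda\ge1/2$.

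With probability at least $1/3$, this fraction is then at least $1/4$. Each wrong pick contributes at least $r^2/(2d)$ to the squared error, so in that case $\|\hat\beta-\beta^*\|_2^2\ge r^2/8$. The same probability bound holds for at least one value of $v$.
\end{proof}

\end{document}
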